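# TEST MORE MODELS THAN YOU KEEP: PORTFOLIO SELECTION FOR NOISY ASSEMBLY FROM END-TO-END FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can complementary specialists be found in a large model pool without grading any intermediate step? We study an ideal assembly composer, which succeeds when its members between them solve every subgoal of a query. The selector sees only one success bit per fresh query. We assume that, given the query's latent state, subgoal outcomes are independent and each candidate fails each subgoal with probability at least $\gamma$. For $\gamma>0$, we show that $O(KM\log^3K)$ evaluations select $M$ out of $K$ models whose expected accuracy is within $16k/(\gamma M)$ of the best $k$ models, for every $k$. Neither bound depends on the number of subgoals or their prerequisites. The algorithm averages marginal gains over ensembles that can be much larger than the one it returns.

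For a fixed bound $L\ge2$ on the number of subgoals, fixed error below $1/2$, $\gamma\le 1/2$, and polynomially many evaluations, we determine two worst-case thresholds up to polylogarithmic factors. First, the portfolio size needed to match the best $k$ models is $\min\{k/\gamma,\,k^L\}$. Second, for constant $\gamma>0$, finding such a portfolio of size $O(k)$ requires testing ensembles of size $k^L$. Search confined to ensembles of the deployment size can obtain accuracy $k^{1-L+o(1)}$ while the optimum tends to one.

## 1 INTRODUCTION

A system that synthesizes the responses of several language models can succeed when every one of them is wrong. Anonymous (2027) formalized this as *assembly*: a query consists of subgoals, and a portfolio solves it if each subgoal is solved by some member. That work showed that the resulting objective is not submodular and is NP-hard to approximate within any constant factor. Its algorithm, CAPS, therefore maximizes a logarithmic surrogate built from graded subgoals.

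Two obstacles remain. The guarantee of CAPS compares its output with the optimum of the surrogate, which says little about the best portfolio. The method also needs a subgoal grader, a prerequisite graph, and probes with injected reference solutions. The usual alternative is to run the composer on candidate teams of about the deployment size and keep what works (Saad-Falcon et al., 2024; Zhang et al., 2026). This needs only final outcomes, but it has no guarantee.

We show that final outcomes suffice to compete with the true optimum, provided that members occasionally slip on subgoals they could solve and the portfolio is allowed to grow by a constant factor. A specialist shows its value only on a query that lacks nothing but its specialty. In a small ensemble too much else is missing, and in a very large one nothing is missing. As a random ensemble grows between these extremes, independent slips ensure that queries spend time with exactly one subgoal missing. The size at which this happens varies with the query, so we average marginal gains over all sizes on a logarithmic scale.

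Our contributions concern the ideal composer and are as follows:

- **Selection without subgoal labels.** Under independent slips of probability at least $\gamma$, a polynomial-time algorithm finds $O(k/(\gamma\epsilon))$ members whose expected accuracy is within $\epsilon$ of the best $k$, for any number of subgoals (Theorem 2).
- **A first-order certificate.** Under the same assumption, scale-averaged marginal gains bound the distance to the global optimum, despite increasing returns (Theorem 6).
- **A threshold for portfolio size.** With at most $L$ subgoals, for fixed $L\ge2$, polynomially many evaluations achieve size $O(\min\{k/\gamma,k^L\})$ at constant error. This is optimal up to polylogarithmic factors (Theorem 7 and Proposition 8).
- **A threshold for ensemble size during search.** For fixed $L\ge2$ and constant slip, testing ensembles of size about $k^L$ is necessary and sufficient (Theorem 9).

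The lower bounds are information-theoretic and use no complexity assumption.

## 2 RELATED WORK

**Participant Selection.** We take the assembly objective and local independence from Anonymous (2027). The slip parameter comes from conjunctive models of cognitive assessment (Junker & Sijtsma, 2001). Zhang et al. (2026) give greedy heuristics for choosing proposers from summarizer outcomes. Neoh et al. (2026) prove query bounds for ensembles valued by their best member. The closest algorithm is that of Pasteris et al. (2024), who optimize sum-max functions from bandit feedback. This covers the case of one subgoal, where their error decays exponentially in $M/k$. Like them, we combine exponential weights (Freund & Schapire, 1997) with a likelihood-ratio gradient estimate (Williams, 1992). Their analysis uses submodularity and concavity, both of which fail with two subgoals.

**Set Function Optimization.** Guarantees based on the submodularity ratio (Das & Kempe, 2011) or the supermodular degree (Feige & Izsak, 2013) do not help here. With two subgoals and constant slip, the first can be zero and the second can be linear in $K$. Our averaged objective is a non-oblivious potential in the sense of Filmus & Ward (2014) and Zhang et al. (2022). Their potentials average a submodular function over shrunken solutions, whereas ours averages over inflated ones. The budget argument resembles the first-order proof that Nash welfare yields core outcomes (Fain et al., 2016). Our lower bounds combine hidden-set arguments (Svitkina & Fleischer, 2011) with moment matching (Lepski et al., 1999). The new step is to realize the resulting signed corrections by actual assembly queries.

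## 3 PRELIMINARIES

**Pool, anchor, and value.** Let $\mathcal M=\{1,\dots,K\}$ be the pool and $\Phi$ an anchor that is always present. A random query has a latent state $D$, which fixes a finite number of subgoals and competences $\alpha_{m\ell}\in[0,1]$. The outcome $A_{m\ell}\in\{0,1\}$ records whether $m$ solves subgoal $\ell$.

**Assumption 1** (Local independence with slip $\gamma\in[0,1)$)**.** Given $D$, the outcomes $A_{m\ell}$ are independent with means $\alpha_{m\ell}$, and $\alpha_{m\ell}\le1-\gamma$ for all $m\in\mathcal M$. The anchor's competences are unrestricted.

The state $D$ is arbitrary, so errors may be strongly correlated. Any joint law of outcomes has slip $0$, since $D$ may be the outcome matrix itself. Any law acquires slip $\gamma$ if each correct sub-solution is independently lost with probability $\gamma$. The assembly value of $S\subseteq\mathcal M$ is

$$V(S)=\mathbb E\prod_\ell g_\ell(S),\qquad g_\ell(S)=1-\prod_{m\in S\cup\{\Phi\}}(1-\alpha_{m\ell}). \tag{1}$$

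We write $\mathrm{OPT}_k=\max_{|T|\le k}V(T)$, and use $S+m$ and $S-m$ for insertion and deletion.

**Error propagation.** Eq. (1) is the splice-capable ceiling $V^\ddagger$ of Anonymous (2027). In their splice-free ceiling $V^\dagger$, a member gets credit for a subgoal only if it also solves all ancestors in a prerequisite DAG. This is again of the form (1). Indeed, all subgoals are then covered exactly when all sinks are. Add the outcomes at non-sinks to $D$ and keep only the sinks. The credited outcomes are conditionally independent, and each competence is unchanged or zero. Our algorithms therefore apply to both ceilings. Our hard instances have no prerequisites, so the two ceilings coincide on them.

**End-to-end feedback.** An *evaluation* names a set $S$ and receives one bit with mean $V(S)$, obtained from a fresh query. Its *width* is $|S|$. The selector may be adaptive and randomized, and it observes nothing else.

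## 4 END-TO-END FEEDBACK SUFFICES, AT A PRICE

Auxiliary statements are in Appendix A and all proofs are in Appendix B.

### 4.1 SLIPS MAKE SUBGOAL LABELS UNNECESSARY

**Theorem 2** (Selection from final outcomes)**.** *There is a polynomial-time algorithm that, given only $K$ and $M$, makes $O(KM\log^3K)$ evaluations of unrestricted width and returns a set $S$ with $|S|\le M$. On every instance with slip $\gamma>0$, and for every $k\ge1$,*

$$\mathbb E\,V(S)\ \ge\ \mathrm{OPT}_k-\frac{16k}{\gamma M}. \tag{2}$$

The number of subgoals appears nowhere in the statement. This is consistent with the set cover hardness of Anonymous (2027), which uses deterministic members and an exact budget. With boundedly many subgoals, the exact budget can be restored at a loss independent of $k$ and $K$.

**Corollary 3** (Exact budget)**.** *Suppose the slip is $\gamma>0$, queries have at most $L\le k$ subgoals, and $\mathrm{OPT}_k\ge c>0$. Given $k$, $\gamma$ and $c$, polynomially many evaluations yield at most $k$ members of expected value at least $\frac c2(\gamma c/90)^L$.*

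The selector can also supply the slips itself. This requires responses to be segmented by subgoal, but not graded.

**Corollary 4** (Artificial slips)**.** *Let the outcomes have any joint law, with at most $L$ subgoals per query, and let $\epsilon\in(0,1/2)$. Suppose an evaluation may withhold each member's work on each subgoal independently, with a probability chosen per member. Then polynomially many evaluations yield $O(k\log(L/\epsilon)/\epsilon)$ members of expected value at least $\mathrm{OPT}_k-\epsilon$.*

### 4.2 GAINS AVERAGED OVER SCALES CERTIFY NEAR-OPTIMALITY

Fix a comparator $T$ and cap each subgoal at the level that $T$ attains:

$$V^T(S)=\mathbb E\prod_\ell\min\{g_\ell(S),g_\ell(T)\}.$$

This function is monotone and at most $V$. It is used only in the analysis.

**Lemma 5** (Exchange inequality)**.** *Under slip $\gamma>0$, for all sets $R,T,U$ and members $m$:*

*(a) $V^T(U)\ge V(T)+V(U)-V(U\cup T)$;*

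*(b) $V^T(R+m)-V^T(R-m)\le V(R+m)-V(R-m)$;*

*(c)* $\displaystyle\sum_{m\in R\setminus T}\big[V^T(R)-V^T(R-m)\big]\le\frac2\gamma\sum_{m\in T\setminus R}\big[V(R+m)-V(R)\big].$

Part (c) takes the place of submodularity. Whenever outsiders contribute to the capped value, single members of $T$ have visible gains. Both sides can vanish at a poor portfolio, so we integrate the inequality along a growing ensemble.

Let $\pi(z)=1-(1-z)_+^2$. For $y\in(0,\infty)^K$, let $R(y)$ contain each $m$ independently with probability $\pi(y_m)$. For $\Theta\ge1$, define

$$F(y)=\mathbb E\,V(R(y)),\qquad G_m(y)=\int_1^\Theta(\partial_mF)(\theta y)\,\frac{d\theta}{\theta}. \tag{3}$$

Thus $G$ is the gradient of the potential $\int_1^\Theta F(\theta y)\,\theta^{-2}d\theta$.

**Theorem 6** (Scale-averaged certificate)**.** *Assume slip $\gamma>0$, and let $\Theta y_m\ge1$ for all $m\in U$. Then $G(y)\ge0$, $\langle y,G(y)\rangle\le1$, and for every $T$,*

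$$V(T)-F(y)\ \le\ V(U\cup T)-V(U)+\frac1\gamma\sum_{m\in T}G_m(y). \tag{4}$$

For $U=\mathcal M$, the first two terms on the right cancel. The $k$ largest scores $G_m$ then bound the distance to $\mathrm{OPT}_k$. The $y$-weighted average score is at most $1/\|y\|_1$, so it suffices to ensure that no score lies far above the average.

### 4.3 THE SIZE OVERHEAD IS TIGHT

Both lower bounds use the following setting:

$$L\ge2\text{ is fixed},\quad k\ge k_0(L),\quad K=k^{L+3},\quad d\text{ is an integer with }\ln^2k\le d\le k^{1/10}. \tag{5}$$

Constants $C_L$ depend only on $L$.

**Theorem 7** (Size lower bound)**.** *Assume (5), $0\le\gamma\le1/2$ and $M\ge k$. Consider any selector that makes at most $e^{d/2}$ evaluations of any width and returns at most $M$ members. There is an instance with slip $\gamma$ and at most $L$ subgoals per query on which*

$$\mathrm{OPT}_k\ge1-\frac2d,\qquad \mathbb E\,V(S)\le C_L\,d^{3L+1}M\Big(\frac\gamma k+\frac1{k^L}\Big).$$

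The first term matches Theorem 2. The second matches a simple greedy search over $L$-tuples.

**Proposition 8** (Tuple greedy)**.** *Suppose queries have at most $L$ subgoals, $L\le k\le K$, and $\epsilon\in(0,1)$. For any $\gamma\ge0$, $\mathrm{poly}(K^L,1/\epsilon)$ evaluations of width at most $3k^L/\epsilon$ yield a set $U$ with $|U|\le3k^L/\epsilon$. With probability at least $1-\epsilon$, it satisfies $V(U\cup T)\le V(U)+\epsilon$ for all $|T|\le k$. In particular, $\mathbb E\,V(U)\ge\mathrm{OPT}_k-2\epsilon$.*

Take $d=\lceil\ln^2k\rceil$, so that $e^{d/2}$ exceeds every polynomial in $K$. For fixed $L$ and fixed error below $1/2$, the worst-case portfolio size achievable with polynomially many evaluations is then $\min\{k/\gamma,k^L\}$, up to a power of $\log k$. At $\gamma=0$ this is about $k^L$. With graded subgoals $O(k)$ members suffice, because grades allow the withholding in Corollary 4 to be simulated.

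### 4.4 NARROW SEARCH FAILS

**Theorem 9** (Width threshold)**.** *(a) Assume (5), and let $W=(k/(16d^4))^L$ and $1\le M\le W$. Consider any selector that makes at most $e^{d/2}$ evaluations of width at most $W$ and returns at most $M$ members. There is an instance with slip $1/2$ and at most $L$ subgoals per query on which*

$$\mathrm{OPT}_k\ge1-5/d,\qquad \mathbb E\,V(S)\le M/W.$$

*(b) Assume slip $\gamma>0$ and the hypotheses of Proposition 8. Then $\mathrm{poly}(K^L,1/\epsilon)$ evaluations of width $O(k^L/\epsilon+M+\log K)$ yield a set $S$ with $|S|\le M$ and*

$$\mathbb E\,V(S)\ge\mathrm{OPT}_k-16k/(\gamma M)-3\epsilon.$$

In our feedback model, part (a) covers greedy selection, swap search, and Shapley scoring, whenever they make polynomially many evaluations on teams of size $O(k)$. With two subgoals, such a method can return accuracy $\mathrm{polylog}(k)/k$. On the same instance, Corollary 3 obtains constant accuracy with the same number of deployed models.

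## 5 SAPS: SCALE-AVERAGED PORTFOLIO SELECTION

SAPS takes a size $M<K$ and a set $U\subseteq\mathcal M$, by default the whole pool. Set

$$n=\max\{|U|,M\},\quad \Theta=\frac{12n}{M},\quad \eta=\frac1{48K\ln^2\Theta},\quad N=\Big\lceil\frac{M\ln K}{\eta}\Big\rceil.$$

Start from the uniform distribution $\xi^1$ on $\mathcal M$, and repeat Stages 1–3 for $i=1,\dots,N$.

**Stage 1: member weights.** Put

$$y^i=\frac M{12}\Big(\xi^i+\frac{\mathbf 1}{K}+\frac{\mathbf 1_U}{n}\Big).$$

**Stage 2: one evaluation at a random scale.** Draw $\ln\theta$ uniformly from $[0,\ln\Theta]$, and put $z=\theta y^i$. Draw $R=R(z)$, evaluate it once, and call the observed bit $Y$.

**Stage 3: exponential update.** Put $\widehat G^i_m=Y\psi_m\ln\Theta$, where $\psi_m=0$ if $z_m\ge1$, and otherwise

$$\psi_m=\pi'(z_m)\,\frac{\mathbb 1\{m\in R\}-\pi(z_m)}{\pi(z_m)(1-\pi(z_m))}.$$

Update $\xi^{i+1}_m\propto\xi^i_m\exp(\eta\widehat G^i_m)$.

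**Stage 4: output.** Choose $i$ uniformly from $\{1,\dots,N\}$ and draw $R(y^i)$. Return it if it has at most $M$ members, and return the empty set otherwise.

**Proposition 10** (Guarantee of SAPS)**.** *Under slip $\gamma>0$, for every nonempty $T$,*

$$\mathbb E\,V(S)\ge V(T)-\big[V(U\cup T)-V(U)\big]-\frac{16|T|}{\gamma M}.$$

## 6 CONCLUSIONS AND FUTURE WORK

Under independent slips, final outcomes contain enough information to select a near-optimal assembly portfolio of moderately larger size. Extracting this information can require testing many more models together than will be deployed.

The results have four limitations. They concern the ideal composer, whereas real summarizers can degrade on long inputs. They are asymptotic: Eq. (2) is uninformative for pools of a few dozen models, and we report no experiments. The lower bounds do not cover selectors that inspect responses or replay one query with different teams. Finally, we have not shown that the dependence on $\epsilon$ or the number of evaluations is optimal.

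## A DEFERRED STATEMENTS

The hard instances have a hidden $k$-set $T$ and an anchor that solves nothing. A *query type* specifies a number of subgoals and two laws for competence vectors, one for members of $T$ and one for outsiders. Members draw their vectors independently, and $D$ records the type and the vectors. The value of $S$ on a type depends only on

$$s=|S\setminus T|,\qquad t=|S\cap T|.$$

A *mixture* is a nonnegative combination or integral of such values, and its *mass* is its total weight. Dividing a mixture by its mass gives an instance. A function of $(s,t)$ is *blind* if it depends only on $s+t$. The one-subgoal type with competence $p$ outside $T$ and $a$ inside has value

$$E(p,a)=1-(1-p)^s(1-a)^t.$$

We use Markov's polynomial inequality: in the supremum norm on $[0,b]$, every polynomial of degree at most $d$ satisfies $\|P'\|\le(2d^2/b)\|P\|$. The first two lemmas are standard; the discretization in the first goes back to Ehlich & Zeller (1964).

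**Lemma 11** (Signed quadrature)**.** *Let $\Lambda$ be a linear functional on polynomials of degree at most $d$, normed by their supremum on $[0,b]$. For every integer $J\ge4d^2$, there are weights $\nu$ on $\{b/J,2b/J,\dots,b\}$ with $\Lambda[P]=\sum_x\nu(x)P(x)$ and $\sum_x|\nu(x)|\le2\|\Lambda\|$.*

**Lemma 12** (Hidden set)**.** *Assume (5). Let $V_T$ be an instance for each $k$-set $T$, and let $V_0:\mathbb N\to[0,1]$ be nondecreasing. Consider a selector that makes at most $N$ evaluations and returns at most $M$ members. Suppose that every set $S$ it may evaluate or return satisfies $|V_T(S)-V_0(|S|)|\le\delta$ whenever $|S\cap T|\le d$ or $|S|>k^{L+1}$. Then, for some $T$, its output satisfies*

$$\mathbb E\,V_T(S)\le V_0(M)+(N+1)(\delta+k^{-d}).$$

The next lemma allows a coverage term to be *subtracted*, at the cost of adding a blind term.

**Lemma 13** (Doubling)**.** *Let $0<8p\le a\le1/2$ and $\gamma\le\ln2/\log_2(3/p)$. There is a blind function $H_{p,a}$ such that both $H_{p,a}+E(p,a)$ and $H_{p,a}-E(p,a)$ are mixtures of mass at most $4/p$. Their types have slip $\gamma$ and at most two subgoals. In each type, an outsider solves any given subgoal with probability in $[p/4,p]$.*

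**Lemma 14** (Flattening)**.** *Let $J=16d^2\ge L\ge2$, $\sigma\ge0$, and $\sigma^L\le\mu\le1$. There is a nonnegative combination $B_{\sigma,\mu}(x)$ of the functions $1-e^{-jx}$ and $(1-e^{-x})(1-e^{-jx})$, $1\le j\le J$, with total weight at most $2\mu$, such that*

$$\big|B_{\sigma,\mu}(x)+(1-e^{-\sigma x})^L-\mu x\big|\le\frac{3+L2^L}{(d+1)!}\qquad(0\le x\le1/J).$$

## B PROOFS

### B.1 PROOF OF LEMMA 5

It suffices to argue for fixed $D$. Write

$$\tilde g_\ell(S)=\min\{g_\ell(S),g_\ell(T)\},\qquad v=\prod_\ell g_\ell,\qquad \tilde v=\prod_\ell\tilde g_\ell.$$

(a) By independence across subgoals, the probability that $U$ and $T$ both solve the query is at most $\tilde v(U)$. By inclusion–exclusion, it is at least $v(U)+v(T)-v(U\cup T)$.

(b) An increment $\prod_\ell(b_\ell+\delta_\ell)-\prod_\ell b_\ell$ is nondecreasing in all $b_\ell,\delta_\ell\ge0$. Capping can only decrease the factors and their increments.

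(c) Fix one subgoal and drop its index. Put $u=1-g$ and $a=\sum_{m\in T\setminus R}\alpha_m$. We claim that

$$\sum_{m\in R\setminus T}\big[\tilde g(R)-\tilde g(R-m)\big]\le\frac2\gamma\,u(R)\,a. \tag{6}$$

Let $Q$ be the set of members whose term is positive. Each $m\in Q$ has $u(R-m)>u(T)$. If $Q$ is empty, there is nothing to prove.

If $Q=\{m\}$, its term is at most

$$u(R-m)-u(T)\le u(R-m)-u\big((R-m)\cup T\big)\le u(R-m)\,a\le u(R)\,a/\gamma.$$

Suppose $|Q|\ge2$. Put $w_m=-\ln(1-\alpha_m)\le\bar w:=\ln(1/\gamma)$, and extend $w$ additively to sets. Each $m\in Q$ satisfies $w(R\setminus T)-w_m<w(T\setminus R)$. Adding this inequality for two members of $Q$ gives $w(R\setminus T)\le2w(T\setminus R)$. On $[0,\bar w]$, convexity and concavity give

$$e^w-1\le\frac{e^{\bar w}-1}{\bar w}\,w,\qquad w\le\frac{\bar w}{1-e^{-\bar w}}\,(1-e^{-w}).$$

The term of $m$ is at most $u(R-m)-u(R)=u(R)(e^{w_m}-1)$. The sum is therefore at most

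$$u(R)\,\frac{e^{\bar w}-1}{\bar w}\cdot2w(T\setminus R)\le2u(R)\,\frac{e^{\bar w}-1}{1-e^{-\bar w}}\,a=\frac2\gamma\,u(R)\,a.$$

This proves Eq. (6).

Now restore the subgoal index. Telescoping the first product and expanding the second give

$$\tilde v(R)-\tilde v(R-m)\le\sum_\ell\big[\tilde g_\ell(R)-\tilde g_\ell(R-m)\big]\prod_{j\ne\ell}g_j(R),$$

$$v(R+m)-v(R)\ge\sum_\ell\alpha_{m\ell}\,u_\ell(R)\prod_{j\ne\ell}g_j(R)\qquad(m\notin R).$$

Sum the first inequality over $R\setminus T$, apply Eq. (6) to each subgoal, and apply the second inequality over $T\setminus R$. □

### B.2 PROOF OF THEOREM 6

The function $\pi$ is continuously differentiable, with $\pi'(z)=2(1-z)_+$ and $z\pi'(z)\le\pi(z)$. For $R=R(z)$, put

$$\Delta_m=\mathbb E\big[V(R+m)-V(R-m)\big]\ge0.$$

Then $\partial_mF(z)=\pi'(z_m)\Delta_m\ge0$. Hence $G\ge0$, and

$$\langle y,G(y)\rangle=\int_1^\Theta\Big(\frac{d}{d\theta}F(\theta y)\Big)\frac{d\theta}\theta\le F(\Theta y)-F(y)\le1.$$

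Define $F^T$ and $\Delta_m^T$ in the same way from $V^T$. The event $m\in R$ is independent of $R-m$. Taking expectations in Lemma 5(c) therefore gives

$$\sum_{m\notin T}z_m\partial_mF^T(z)\le\sum_{m\notin T}\pi(z_m)\Delta^T_m\le\frac2\gamma\sum_{m\in T}(1-z_m)_+^2\,\Delta_m.$$

For $m\in T$, Lemma 5(b) gives $z_m\partial_mF^T(z)\le2z_m(1-z_m)_+\Delta_m$. Since $(1-z)_+^2+z(1-z)_+=(1-z)_+$ and $\gamma\le1$, adding these bounds yields

$$\langle z,\nabla F^T(z)\rangle\le\frac1\gamma\sum_{m\in T}\partial_mF(z).$$

Set $z=\theta y$ and integrate against $d\theta/\theta$:

$$F^T(\Theta y)-F^T(y)\le\frac1\gamma\sum_{m\in T}G_m(y).$$

Finally, $F^T(y)\le F(y)$, and $F^T(\Theta y)\ge V^T(U)$ because $R(\Theta y)\supseteq U$. Lemma 5(a) gives Eq. (4). □

### B.3 PROOF OF PROPOSITION 10 AND THEOREM 2

Given the past and $\theta$, we have $\mathbb E[Y\psi_m]=\pi'(z_m)\Delta_m=\partial_mF(z)$. Averaging over $\theta$ shows that $\widehat G^i$ is conditionally unbiased for $G(y^i)$.

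If $z_m<1$, then $\pi(z_m)\ge z_m\ge y^i_m$ and $\pi'(z_m)^2=4(1-\pi(z_m))$. Consequently,

$$\psi_m\le\frac2{y^i_m}\le\frac{24K}M,\qquad \mathbb E\,\psi_m^2=\frac4{\pi(z_m)}\le\frac{48}{M\xi^i_m}.$$

It follows that $\eta\widehat G^i_m\le1$ and $\eta\,\mathbb E\sum_m\xi_m^i(\widehat G^i_m)^2\le1/M$.

We now use the standard analysis of exponential weights. Since $e^x\le1+x+x^2$ for $x\le1$, every $m$ satisfies

$$\eta\sum_i\widehat G_m^i-\ln K\le\sum_i\ln\sum_j\xi^i_je^{\eta\widehat G^i_j}\le\sum_i\sum_j\xi^i_j\Big(\eta\widehat G_j^i+\eta^2(\widehat G^i_j)^2\Big).$$

Theorem 6 gives $\langle\xi^i,G(y^i)\rangle\le(12/M)\langle y^i,G(y^i)\rangle\le12/M$. Taking expectations and dividing by $\eta N$, we obtain

$$\frac1N\sum_i\mathbb E\,G_m(y^i)\le\frac{12}M+\frac1M+\frac{\ln K}{\eta N}\le\frac{14}M.$$

Since $\Theta y^i_m\ge1$ on $U$, we may average Eq. (4) over the rounds:

$$\frac1N\sum_i\mathbb E\,F(y^i)\ge V(T)-\big[V(U\cup T)-V(U)\big]-\frac{14|T|}{\gamma M}.$$

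The size of $R(y^i)$ has mean and variance at most $2\|y^i\|_1\le M/2$. By Chebyshev's inequality, Stage 4 discards it with probability at most $2/M\le 2|T|/(\gamma M)$. This proves Proposition 10.

For Theorem 2, return the pool if $M\ge K$. Otherwise take $U=\mathcal M$, so that $N=O(KM\log^3K)$. Each round takes $O(K)$ arithmetic operations. □

### B.4 PROOF OF COROLLARIES 3 AND 4

For Corollary 3, take $M=\lceil32k/(\gamma c)\rceil$, so that $\mathbb E\,V(S)\ge c/2$. If $|S|>k$, keep a uniformly random $k$-subset. Whenever $S$ solves a query, some set of at most $L$ of its members solves it. That set survives with probability at least

$$\binom kL\Big/\binom ML\ge\Big(\frac{k}{eM}\Big)^L\ge\Big(\frac{\gamma c}{90}\Big)^L.$$

For Corollary 4, make $r=\lceil\log_2(2L/\epsilon)\rceil$ virtual copies of each member. Let $D$ be the outcome matrix, and give each copy of $m$ competence $A_{m\ell}/2$. This instance has slip $1/2$. A virtual set with $j$ copies of $m$ is evaluated by withholding each segment of $m$ with probability $2^{-j}$.

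The $kr$ copies of an optimal portfolio have value at least $\mathrm{OPT}_k-L2^{-r}\ge\mathrm{OPT}_k-\epsilon/2$. Apply Theorem 2 with $M=\lceil64kr/\epsilon\rceil$. Deploying the underlying members without withholding can only increase the value. □

### B.5 PROOF OF PROPOSITION 8 AND THEOREM 9(b)

Let $\tau=\epsilon/\binom kL$ and start from $U=\emptyset$. Estimate $V(U\cup Q)-V(U)$ to within $\tau/4$ for every $L$-set $Q$. If some estimate is at least $3\tau/4$, add that set to $U$ and repeat. Stop when there is no such set, or after $\lceil2/\tau\rceil$ additions. All sets used have size at most $L\lceil2/\tau\rceil\le3k^L/\epsilon$.

By Hoeffding's inequality, the stated number of evaluations makes all estimates accurate with probability at least $1-\epsilon$. On that event, each addition gains at least $\tau/2$. At termination, either $V(U)=1$ or every $L$-set gains at most $\tau$.

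By monotonicity it suffices to consider $|T|=k$. If $U\cup T$ solves a query that $U$ does not, then so does $U\cup Q$ for some $L$-set $Q\subseteq T$. A union bound gives $V(U\cup T)-V(U)\le\binom kL\tau=\epsilon$.

For Theorem 9(b), we may assume $M<K$. Run SAPS with this $U$. Proposition 10 gives expected value at least $\mathrm{OPT}_k-2\epsilon-16k/(\gamma M)$. Given $z$, the width is a sum of independent Bernoulli variables with mean at most $2\Theta\|y^i\|_1\le6n$. By the Chernoff bound, it reaches $W=36n+\log_2(N/\epsilon)$ with probability at most $2^{-W}\le\epsilon/N$. Abort before any such evaluation and return the empty set. This costs at most another $\epsilon$, and $W=O(k^L/\epsilon+M+\log K)$. □

### B.6 PROOF OF LEMMAS 11 AND 12

Every point of $[0,b]$ is within $b/J$ of the grid. Markov's inequality gives $\|P\|\le\max_{\rm grid}|P|+\|P\|/2$. Hence $|\Lambda[P]|\le2\|\Lambda\|\max_{\rm grid}|P|$. Extending $\Lambda$ to all functions on the grid by Hahn–Banach gives the weights of Lemma 11.

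For Lemma 12, choose $T$ uniformly. A fixed set with $|S|\le k^{L+1}$ satisfies

$$\mathbb P\big[|S\cap T|>d\big]\le\binom kd\Big(\frac{|S|}K\Big)^d\le k^{-d}.$$

Thus every permitted $S$ has $\mathbb E_T|V_T(S)-V_0(|S|)|\le\delta+k^{-d}$.

Run the selector against $V_T$ and against $V_0$. Use the same internal randomness in both runs, and generate the answers by thresholding the same uniform variables. The run against $V_0$ is independent of $T$. The runs therefore first differ at any given evaluation with probability at most $\delta+k^{-d}$. The output of the run against $V_0$ has expected $V_T$-value at most $V_0(M)+\delta+k^{-d}$. Summing these bounds proves the claim on average over $T$, and hence for some $T$. □

### B.7 PROOF OF LEMMA 13

Let $p',a'\le1/2$ and $1+\gamma\le c\le3/2$. Consider the following type with two subgoals. A member of $T$ has competence $a'$ on both. With probability $p'/(2-c)$, an outsider has competence $2-c$ on both, and otherwise it has competence zero. This type has slip $\gamma$.

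An outsider solves a given subgoal with probability $p'$. It solves at least one with probability $\frac{p'}{2-c}\big(1-(c-1)^2\big)=cp'$. By inclusion–exclusion, the value of the type is

$$2E(p',a')-E(cp',\,2a'-a'^2). \tag{7}$$

Let $h$ be the least integer with $p_0:=1-(1-a)^{2^{-h}}\le p/2$. Put $a_i=1-(1-p_0)^{2^i}$, so that $a_0=p_0$, $a_h=a$, and $a_{i+1}=2a_i-a_i^2$. We have three bounds:

- Minimality of $h$ gives $2p_0\ge a_1>p/2$, so $p_0>p/4$.
- From $8p\le a\le2^hp_0$ we get $h\ge4$.
- From $p/4<p_0\le-\ln(1-p_0)\le2^{-h}\ln2$ we get $2^h\le3/p$.

Put $c=(p/p_0)^{1/h}$ and $p_i=c^ip_0$, so that $p_h=p$. Then

$$1+\gamma\le1+\frac{\ln2}{h}\le2^{1/h}\le c\le4^{1/4}<\frac32.$$

The function $H_{p,a}=2^hE(p_0,p_0)$ is blind, and

$$H_{p,a}-E(p,a)=\sum_{i=0}^{h-1}2^{h-1-i}\big[2E(p_i,a_i)-E(p_{i+1},a_{i+1})\big].$$

By Eq. (7), this is a mixture of mass $2^h-1$. Also, $H_{p,a}+E(p,a)$ is a mixture of mass $2^h+1\le4/p$. In both, every outsider probability lies in $[p_0,p]$. □

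### B.8 PROOF OF THEOREM 7

If $\gamma>d^{-4}$, the claimed upper bound exceeds one, and the instance with all competences $1/2$ suffices. Assume $\gamma\le d^{-4}$, and set

$$\sigma=\frac dk,\qquad \kappa=(8d^2\sigma)^L+32L2^Ld^2\sigma\gamma,\qquad q=16d\kappa.$$

Then $k^{-L}\le q\le C_Ld^{3L+1}(\gamma/k+k^{-L})$, and $qd^2\to0$ as $k\to\infty$.

*Queries that $T$ solves.* For $w\in[q,eq]$, define a type with $L$ subgoals. Every member is a generalist with probability $w$, with competence $1-\gamma$ on all subgoals. For each $\ell$, a member of $T$ is instead a specialist with probability $2\sigma$, with competence $1/2$ on $\ell$ alone. All remaining competences are zero. With $w_j=w(1-\gamma^j)$, inclusion–exclusion gives the value

$$Z_w=1+\sum_{j=1}^L(-1)^j\binom Lj(1-w_j)^s(1-w_j-j\sigma)^t.$$

The mixture $Z=\int_q^{eq}Z_w\,dw/w$ has mass one. Its value at $S=T$ is at least $1-L(1-\sigma)^k\ge1-Le^{-d}$.

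*The part that reveals $T$.* Let $Z^0$ be the blind function obtained by setting $\sigma=0$ in the formula for $Z_w$ and integrating. For $I\subseteq\{1,\dots,L\}$, define

$$\Lambda_I[P]=\sum_{j\in I}(-1)^j\binom Lj\big(P(j\sigma)-P(0)\big).$$

Let $I(p)=\{j:q(1-\gamma^j)\le p\le eq(1-\gamma^j)\}$. Substituting $p=w_j$ in the $j$th term gives

$$Z-Z^0=\int_{q(1-\gamma)}^{eq}(1-p)^s\,\Lambda_{I(p)}\big[x\mapsto(1-p-x)^t\big]\,\frac{dp}p. \tag{8}$$

Consider polynomials of degree at most $d$ on $[0,1/4]$, where Markov's inequality reads $\|P'\|\le8d^2\|P\|$. For every $I$, it gives $\|\Lambda_I\|\le8L2^Ld^2\sigma$.

For $p\in[q,eq(1-\gamma)]$, we have $I(p)=\{1,\dots,L\}$. The functional is then, up to sign, an $L$th finite difference with step $\sigma$. It is bounded by $\sigma^L\|P^{(L)}\|$, so its norm is at most $(8d^2\sigma)^L$. The rest of the range in Eq. (8) has $dp/p$-measure $2\ln\frac1{1-\gamma}\le4\gamma$. Hence

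$$\int\|\Lambda_{I(p)}\|\,\frac{dp}p\le\kappa.$$

*Cancellation.* Let $\nu_I$ represent $\Lambda_I$ as in Lemma 11, with $b=1/4$ and $J=4d^2$. Its weights sum to $\Lambda_I[1]=0$. For large $k$, Lemma 13 applies to $(p,p+x)$ for every $p\in[q/2,eq]$ and every grid point $x$. Indeed, $8p\le1/(16d^2)\le x\le1/4$, while $\gamma\le\ln^{-8}k$ and $\log_2(3/p)\le\log_2(6k^L)$. Therefore

$$B=\int_{q(1-\gamma)}^{eq}\sum_x\Big(|\nu_{I(p)}(x)|\,H_{p,p+x}+\nu_{I(p)}(x)\,E(p,p+x)\Big)\frac{dp}p$$

is a mixture with slip $\gamma$. Its mass $\beta$ is at most $(8/q)\cdot2\kappa=1/d$.

For $t\le d$, the quadrature is exact on $(1-p-x)^t$, so

$$\sum_x\nu_{I(p)}(x)\,E(p,p+x)=-(1-p)^s\,\Lambda_{I(p)}\big[x\mapsto(1-p-x)^t\big].$$

This cancels Eq. (8). Thus $Z+B$ agrees with a blind function for all $s$ and all $t\le d$.

*Conclusion.* Let $V_T=(Z+B)/(1+\beta)$. Then $V_T(T)\ge(1-Le^{-d})/(1+1/d)\ge1-2/d$. Let $V_0(n)$ be its value at $(s,t)=(n,0)$. We have shown that $V_T(S)=V_0(|S|)$ whenever $t\le d$.

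In every type used, an outsider solves any given subgoal with probability in $[q/8,eq]$. It follows that $V_0(n)\le eqn$, and that both $V_T(S)$ and $V_0(|S|)$ are at least $1-Le^{-qs/8}$. If $|S|>k^{L+1}$, then $qs/8\ge(k-1)/8\ge d$. Lemma 12 therefore applies with $\delta=Le^{-d}$. For some $T$,

$$\mathbb E\,V_T(S)\le eqM+(e^{d/2}+1)(L+1)e^{-d}\le eqM+k^{-L}.$$

The upper bound on $q$ completes the proof. □

### B.9 PROOF OF LEMMA 14

Let $h_r(x)=\int_0^xe^{-ru}\,du$. Thus $h_0(x)=x$ and $h_j(x)=(1-e^{-jx})/j$. Define

$$\Lambda[P]=\mu\big(P(0)-P(1)\big)-L\sigma\sum_{i=0}^{L-1}(-1)^i\binom{L-1}iP\big((i+1)\sigma\big).$$

Expanding the derivative of $(1-e^{-\sigma x})^L$ and integrating shows that

$$\Lambda[r\mapsto h_r(x)]=\mu x-\mu h_1(x)-(1-e^{-\sigma x})^L. \tag{9}$$

For polynomials of degree at most $d$ on $[0,J]$, Markov's inequality gives $\|P'\|\le\|P\|/8$. The sum in $\Lambda$ is an $(L-1)$th finite difference, so

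$$\|\Lambda\|\le\mu/8+L\sigma^L8^{1-L}\le\mu/2.$$

Lemma 11 represents $\Lambda$ by weights $\nu_1,\dots,\nu_J$ on $\{1,\dots,J\}$ with $\sum_j|\nu_j|\le\mu$. Put

$$B_{\sigma,\mu}=\mu h_1+\sum_j\nu_jh_j=\Big(\mu-\sum_j|\nu_j|\Big)h_1+\sum_j\big(|\nu_j|h_1+\nu_jh_j\big).$$

Both $h_1+h_j$ and

$$h_1-h_j=\frac1j\sum_{i=1}^{j-1}(1-e^{-x})(1-e^{-ix})$$

are permitted combinations of weight at most two. Hence $B_{\sigma,\mu}$ is one of weight at most $2\mu$.

By Eq. (9), the error to be bounded is $\sum_j\nu_jh_j(x)-\Lambda[r\mapsto h_r(x)]$. It vanishes if $h_r(x)$ is replaced by its Taylor polynomial of degree $d$ in $r$. For $0\le r\le J$ and $0\le x\le1/J$, the Taylor remainder is at most $1/(d+1)!$. The absolute values of the coefficients in $\nu$ and $\Lambda$ sum to at most $3+L2^L$. □

### B.10 PROOF OF THEOREM 9(a)

Let $J=16d^2$ and $\sigma=16d^4/k$, so that $\sigma^L=1/W$. For large $k$ we have $W\ge d$. Put $x=t/(Jd)$ and $x'=s/(JW)$, and consider

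$$(1-e^{-\sigma x})^L+B_{\sigma,1/W}(x)+B_{0,1/d}(x'). \tag{10}$$

Each term is a nonnegative combination of products of at most $L$ factors of the form $1-e^{-\rho t}$ or $1-e^{-\rho s}$, with $\rho\le1/2$. Such a factor is realized by a subgoal on which the corresponding group has competence $1-e^{-\rho}\le1/2$ and the other group has competence zero. Thus (10) is a mixture with slip $1/2$. Its mass $\lambda$ lies in $[1,1+4/d]$.

Let $V_T$ be (10) divided by $\lambda$. At $S=T$ we have $\sigma x=d$, so

$$V_T(T)\ge\frac{1-Le^{-d}}{1+4/d}\ge1-\frac5d.$$

If $|S|\le W$ and $t\le d$, then $x,x'\le1/J$. Applying Lemma 14 twice shows that (10) is within $2(3+L2^L)/(d+1)!\le e^{-d}$ of

$$\frac xW+\frac{x'}d=\frac{s+t}{JdW}.$$

No permitted set has more than $k^{L+1}$ members. Lemma 12 therefore applies with $V_0(n)=\min\{1,n/(\lambda JdW)\}$ and $\delta=e^{-d}$. For some $T$,

$$\mathbb E\,V_T(S)\le\frac M{JdW}+2(e^{d/2}+1)e^{-d}\le\frac M{JdW}+k^{-L}\le\frac MW.\qquad\square$$
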